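# Exact Langevin Unlearning: Complete Privacy Recuperation from the Model Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin unlearning answers a deletion request by continuing projected noisy gradient descent (PNGD) on the updated data. It keeps no record of training, but its guarantee is only approximate. We ask whether the privacy loss can be made exactly zero, for the same learner and from the model alone. We prove that an exact algorithm that never looks at the deleted point must output a sample independent of the current model. One gradient of the deleted point removes this obstruction. With it, we obtain exact unlearning for strongly convex, convex and non-convex losses, at an expected cost of $O(1/n)$ passes over a dataset of size $n$ when the other parameters are fixed. We also determine, up to a logarithmic factor, how often an exact algorithm must read the retained data for strongly convex losses at low noise.

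## 1 Introduction

Data protection laws allow users to withdraw their data, and a model trained on that data must then be updated [1]. The reference answer is to retrain. *Exact* unlearning reproduces the distribution of the retrained model [2, 3, 4], while *approximate* unlearning comes close to it in the sense of differential privacy (DP) [5, 6].

For noisy gradient methods, the two notions have come with different storage requirements. The exact method of Ullah et al. [4] keeps metadata about the training run and repairs that run when a request arrives. The Langevin unlearning of Chien, Wang, Chen and Li [6] keeps only the model, a sample from the stationary distribution $\nu_{\mathcal D}$ of PNGD. It moves toward $\nu_{\mathcal D'}$ by fine-tuning on the updated dataset $\mathcal D'$. They call the resulting decay of the privacy loss *privacy recuperation*. Their bound is positive after any number of iterations, and the residual errors must be tracked across requests.

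This leaves a natural question. *Can privacy recuperate completely? That is, can one sample from $\nu_{\mathcal D}$ be turned cheaply into an exact sample from $\nu_{\mathcal D'}$?* For Gibbs distributions one could use rejection sampling. The stationary distribution of PNGD, however, has no known density, even up to a constant, and the chain is in general not reversible.

### 1.1 Our Contributions

We first identify an obstruction. Fine-tuning uses only $\mathcal D'$. We show that every exact algorithm with this property returns a model independent of its input (Theorem 3.1). Such an algorithm is a perfect sampler for $\nu_{\mathcal D'}$, and the old model serves at most as a warm start.

We then answer the question affirmatively, using a single gradient of the deleted point. For strongly convex losses, it suffices to run Langevin unlearning for a random number of steps and possibly reflect the last iterate in a hyperplane (Theorem 3.2). The constants are small and do not depend on the radius of the domain.

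Our second algorithm also covers convex and non-convex losses (Theorem 3.3). Its cost is governed by $\varepsilon_\star=MR/(n\sigma^2)$, where $M$ is the Lipschitz constant, $R$ the radius of the domain and $\sigma^2$ the noise level. For convex losses it takes $O(\tau\log(1+\varepsilon_\star))$ gradient steps in expectation, where $\tau$ is the mixing time scale of PNGD. Up to a constant, $\varepsilon_\star$ is the pure DP parameter of the exponential mechanism [7]. Thus the principle of [6], that more private learning makes unlearning easier, persists at zero privacy loss.

Finally, we show that $\varepsilon_\star$ is the right parameter. For convex losses, our algorithm reads the retained data with probability $O(\varepsilon_\star\log(1+\tau))$. Every exact algorithm without stored state must do so with probability $\Omega(\min\{1,\varepsilon_\star\})$ on some quadratic problem, up to an error exponentially small in $1/\sigma^2$ (Theorem 3.4). This holds even when the total variation distance between $\nu_{\mathcal D}$ and $\nu_{\mathcal D'}$ tends to zero.

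Our guarantees concern non-adaptive requests and expected cost. Appendix A lists the limitations.

### 1.2 Related Works

**Approximate unlearning.** Methods without a hidden state include one version of Descent-to-Delete [5], noisy fine-tuning [6, 8, 9] and the recent sequential method of [10]. All have a positive privacy loss. Van Waerebeke et al. [11] use gradients of the deleted data to speed up approximate unlearning. Radić et al. [12] prove lower bounds for algorithms that see the deleted data but not the retained data. Theorem 3.4 is in a similar spirit, but bounds the probability of access for the PNGD learner.

**Exact unlearning.** General-purpose exact methods store shards and checkpoints [3] or metadata from training [2, 4]. The closest work is [4]. It couples two runs of noisy SGD by rejection and reflection, and recomputes with a probability controlled by total variation stability. Its rejection test uses the stored run, which is unavailable here. To our knowledge, exact unlearning of PNGD from the final model alone has not been obtained before.

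**Sampling literature.** Perfect sampling [13, 14, 15] draws a stationary sample from scratch. Dynamic sampling [16] updates an exact sample after a change of model, for graphical models with explicit weights. We borrow several tools.

- Telescoping over two coupled chains with lag one is due to Glynn and Rhee [17], who obtain signed unbiased estimators.
- Increasing sequences of minorizing measures underlie strong stationary times [18].
- Writing a Gaussian as a mixture of uniform distributions is the basis of layered coupling [19].
- We also use kernel splitting [20] and the shifted coupling behind privacy amplification by iteration [21, 22].

The new steps are to obtain a lag-one pair at distance $O(1/n)$ from the deleted point, and to make the terms of the telescoping sum nonnegative and samplable.

Section 2 gives the setup, Section 3 the results and Section 4 a numerical illustration. Proofs are in the appendices.

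## 2 Preliminaries and Problem Setup

A dataset $\mathcal D=\{\mathbf d_i\}_{i=1}^n$ defines the objective $f_{\mathcal D}(x)=\frac1n\sum_i f(x;\mathbf d_i)$ on the closed ball $\mathcal C_R\subset\mathbb R^d$. Each loss is $M$-Lipschitz and $L$-smooth on $\mathcal C_R$, and the step size satisfies $\eta\le1/L$. Let $\Pi$ be the projection onto $\mathcal C_R$. The PNGD update is
$$x_{t+1}=\Pi\big(h_{\mathcal D}(x_t)+sW_t\big),\qquad h_{\mathcal D}(x)=x-\eta\nabla f_{\mathcal D}(x),\qquad s^2=2\eta\sigma^2,$$
with independent $W_t\sim\mathcal N(0,I_d)$. The map $h_{\mathcal D}$ is $c$-Lipschitz. Here $c=1+\eta L$ in general, $c=1$ for convex losses and $c=1-\eta m$ for $m$-strongly convex losses.

Let $G(a)$ be the law of $\Pi(a+sW)$, so that the transition kernel is $P_{\mathcal D}(x)=G(h_{\mathcal D}(x))$. This kernel dominates a fixed positive multiple of the uniform law on $\mathcal C_R$. By Doeblin's theorem, it contracts total variation (TV) and converges geometrically to a unique stationary law $\nu_{\mathcal D}$. As in [6], the learner outputs $x\sim\nu_{\mathcal D}$. Section 3.4 shows how to draw this sample in finite expected time under strong convexity.

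### 2.1 Definition of Exact Unlearning

A request replaces at most $S$ points of $\mathcal D$ and produces $\mathcal D'$. We write $h,P,\nu$ for the objects attached to $\mathcal D$, and $h',P',\nu'$ for those attached to $\mathcal D'$. The law after $k$ steps of Langevin unlearning is $\rho_k=\nu P'^k$. We use the quantities
$$\|h(x)-h'(x)\|\le\delta:=\frac{2\eta SM}{n},\qquad \varepsilon_\star:=\frac{R\delta}{s^2}=\frac{SMR}{n\sigma^2}.$$

**Definition 2.1 (Exact unlearning).** An unlearning algorithm $\mathcal U(x,\mathcal D,\mathcal D')$ receives the model, the two datasets and fresh randomness. It is *exact* if its output has law $\nu_{\mathcal D'}$ whenever $x\sim\nu_{\mathcal D}$. It is *blind* if it does not use the contents of the deleted points.

This is the Rényi unlearning of [6] with $\varepsilon=0$. The request itself is handed to the algorithm, while the retained points are reached through queries. The algorithm *reads the retained data* if it makes at least one query. Its *cost* is the number of evaluations of $\nabla f_{\mathcal D'}$. We assume exact real arithmetic, including Gaussian sampling and one-dimensional Gaussian integrals.

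## 3 Exact Langevin Unlearning: Main Results

### 3.1 An Obstruction and the General Idea

Langevin unlearning is blind, and it remains blind under any stopping rule computed from its trajectory. Our first theorem describes all exact algorithms of this kind.

Call $\mathcal D'$ *interior* if it has an index $i$ with the following property: for every polynomial $g$ and all sufficiently small $t>0$, the function $f(\cdot;\mathbf d'_i)+tg$ is the loss of some data point. This holds if all losses with the given Lipschitz, smoothness and convexity bounds are allowed, and $f(\cdot;\mathbf d'_i)$ satisfies these bounds with slack.

**Theorem 3.1 (Blind exact unlearning resamples).** *Let $\eta L<1$, let $\mathcal D'$ be interior, and let $f_{\mathcal D'}$ be $C^2$ near $\mathcal C_R$. Let $U(x,\cdot)$ be the output law of a blind exact algorithm for the request at index $i$. Then $U(x,\cdot)=\nu_{\mathcal D'}$ for $\nu_{\mathcal D}$-almost every $x$, for every $\mathcal D$.*

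The proof is in Appendix B. To do better we must use the deleted point, and we do so through the identity $\nu P=\nu$. Starting from $x\sim\nu$, run two copies of the chain with shared noise, recording the iterates before noise is added:
$$a_1=h'(x),\quad b_1=h(x),\qquad a_{k+1}=h'(\Pi(a_k+sW_k)),\quad b_{k+1}=h'(\Pi(b_k+sW_k)).\tag{1}$$
The second copy takes its first step on the old data, which leaves its law unchanged. It therefore lags exactly one step behind:
$$b_{k+1}\overset{d}{=}a_k\quad(k\ge1),\qquad\text{although}\qquad\|a_1-b_1\|\le\delta.\tag{2}$$
Computing $b_1$ is the only use that either of our algorithms makes of the deleted data.

We then shrink the laws $\rho_k$ to sub-probability measures $\hat\rho_k$ that *increase* to $\nu'$. The increments $\hat\rho_k-\hat\rho_{k-1}$ have known masses, and (2) lets us sample each one in $O(k)$ steps. Choosing an increment according to its mass gives an exact sample from $\nu'$.

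### 3.2 Unlearning Guarantees

For $m$-strongly convex losses, put $r_k=\delta(1-\eta m)^k/(\eta m)$.

**Algorithm 1 (Fine-tune and reflect).**

1. Draw independent $Z\sim\mathcal N(0,s^2I_d)$ and $E\sim\mathrm{Exp}(1)$. Set $\varrho=\sqrt{\|Z\|^2+2s^2E}$ and $J=\min\{k\ge1:\|Z\|\le\varrho-r_k\}$.
2. Compute $a_J$ and $b_J$ by (1).
3. Set $y=a_J+Z$. If $J\ge2$ and $\|y-b_J\|\le\varrho-r_{J-1}$, reflect $y$ in the perpendicular bisector of $a_J$ and $b_J$.
4. Return $\Pi(y)$.

**Theorem 3.2 (Strongly convex losses).** *Algorithm 1 is exact and has cost $2J-1$. With $z=2SM\sqrt d/(nms)$,*
$$\mathbb P(J>k)\le z(1-\eta m)^k\quad(k\ge1),\qquad \mathbb EJ\le1+\frac{\min\{z,1\}+\log_+z}{\eta m}.$$

The proof is in Appendix C. Algorithm 1 needs contraction, and it always makes one pass over the data. The next theorem removes both restrictions. Its extra assumption says that neither a gradient step nor a typical noise vector is longer than the radius of the domain.

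**Theorem 3.3 (General losses).** *Assume $\eta M\le R$ and $s\sqrt d\le R$. There is an exact algorithm whose expected cost is at most*
$$70\,\tau\log(1+6A\varepsilon_\star),$$
*and which reads the retained data with probability at most $2A\varepsilon_\star\log(1+\tau)$. It evaluates the gradient of each deleted point at most once. The parameters are as follows, where $O(\cdot)$ hides universal constants.*

1. *For general non-convex losses, $A=e^{O(1+LR^2/\sigma^2)}$ and $\tau=e^{O(1+LR^2/\sigma^2)}/(\eta L)$.*
2. *For convex losses, $A=O(1)$ and $\tau=O(R^2/(\eta\sigma^2))$.*
3. *For $m$-strongly convex losses, $A=O(1)$ and $\tau=6/(\eta m)$.*

The algorithm and the proof are in Appendix D. The main difficulty is that likelihood ratios of Gaussian trajectories are unbounded, so they cannot serve as acceptance probabilities. We clip the ratio on the first half of the trajectory, represent the clipped part by a second run, and absorb that run recursively in the remaining half.

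In case 2, $\tau$ has the order of the worst-case mixing time of PNGD [22]. In case 1, the step size does not appear in the exponent, whereas the iteration-independent constant of [6] is $e^{\Theta(R^2/(\eta\sigma^2))}$.

**The benefit over retraining.** A full gradient consists of $n$ per-sample gradients. Theorem 3.3 therefore uses at most $420\,\tau ASMR/\sigma^2$ per-sample gradients of $\mathcal D'$ in expectation, a number independent of $n$. Retraining by PNGD uses at least $n$.

### 3.3 The Price of Keeping No State

For small $\varepsilon_\star$, the algorithm of Theorem 3.3 usually returns $x$ unchanged and compensates on the remaining runs. One might hope to intervene only with probability $\mathrm{TV}(\nu,\nu')$. This is impossible.

**Theorem 3.4 (Lower bound).** *Let $d=S=1$, $L\ge3m$, $M\ge6mR$ and $n\ge2M/(mR)$. Suppose that an algorithm is exact for all $m$-strongly convex, $L$-smooth and $M$-Lipschitz quadratic losses. Then for some dataset and request, it reads the retained data with probability at least*
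$$1-e^{-\varepsilon_\star/64}-12(\eta m)^{-3/2}e^{-mR^2/(26\sigma^2)}.$$

The proof is in Appendix E. When the last term is negligible and both theorems apply, this matches Theorem 3.3 up to a factor $O(\log(1+\tau))$.

For example, take $\sigma^2=MR/n$ and let $n\to\infty$. The Rényi DP bound of [6, Theorem 3.3] and Pinsker's inequality give $\mathrm{TV}(\nu,\nu')\le\sqrt2M/(n\sigma\sqrt m)=O(n^{-1/2})$. Nevertheless, the retained data must be read with constant probability.

### 3.4 Practical Aspects

**Sequential and batch unlearning.** Batches are covered by the parameter $S$. After an exact step, the model has precisely the law that the next step requires. Induction gives the following.

**Corollary 3.5 (Sequential unlearning).** *For any fixed sequence of requests $\mathcal D_0\to\mathcal D_1\to\cdots$, repeated use of either algorithm produces a model with law $\nu_{\mathcal D_j}$ after request $j$. The cost bound for each request is independent of $j$.*

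In [6], by contrast, each further request doubles the Rényi order at which earlier errors must be bounded.

**Finite training time.** For strongly convex losses, Algorithm 1 also implements the learner. Fix $x_0$, draw $x_1\sim P(x_0)$, and run (1) with $\mathcal D'=\mathcal D$ from $a_1=h(x_1)$ and $b_1=h(x_0)$. Then (2) holds with $\delta=2R$. Lemma C.1 gives an exact sample from $\nu_{\mathcal D}$, with $z=2R\sqrt d/(\eta ms)$ in the cost bound.

**Mini-batches.** Suppose the learner draws a fresh uniform subset of $n_b$ indices at each step. Let the two copies in (1) share their batches. Then (2) holds with $\delta=2\eta SM/n_b$. For strongly convex losses, Lemma C.1 gives exact unlearning for the stationary law of noisy SGD.

## 4 Numerical Illustration

We evaluate the bounds at the MNIST constants of [6]: $n=11{,}982$, $d=28^2$, $m=0.0119$, $L=\frac14+m$, $\eta=1/L$, $M=1$ and $\sigma=0.03$. The entries count gradient evaluations. They are values of formulas, and no training was performed.

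| Points deleted at once | $S=1$ | $S=20$ | $S=100$ |
|---|---|---|---|
| Bound of [6] for $(1,1/n)$-unlearning | 0 | about 1,200 | about 2,000 |
| Theorem 3.2, exact, expected cost | at most 114 | at most 246 | at most 317 |

For batches, exactness costs less than the approximate certificate of [6]. Sharper accounting, as in [9], lowers the first row but still leaves a positive privacy loss.

## 5 Conclusions and Future Directions

Privacy can recuperate completely from the model alone. One gradient of the deleted point suffices, and without access to that point an exact algorithm must draw an independent sample. Two questions remain open.

**Optimal cost.** Theorem 3.4 bounds how often the data are read. We do not know whether the factor $\tau$ in the cost is necessary.

**Adaptive requests.** A request that depends on the published model changes the conditional law of that model, so (2) can fail. It would be useful to know what exactness costs in that setting.

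## Appendix A. Limitations

As in [6], the guarantee concerns the law of the new model. It does not cover an observer who sees both the old and the new model, or who sees the running time. Requests are non-adaptive, and exactness holds in real arithmetic. The universal constants in Theorem 3.3 are large, and the non-convex bound is exponential in $LR^2/\sigma^2$. Only Algorithm 1 is intended for practical use.

## Appendix B. Proof of Theorem 3.1

The proof shows that the stationary laws adjacent to $\mathcal D'$ form a boundedly complete family in the statistical sense.

Fix a Borel set $E$ and put $\phi(x)=U(x,E)-\nu'(E)$. Fix a polynomial $g$. For small $t>0$, the objective $f_{\mathcal D'}+tg$ comes from a dataset that differs from $\mathcal D'$ only at index $i$. Let $P_t$ and $\nu_t$ be its kernel and stationary law. Blindness and exactness give $\nu_t(\phi)=0$.

If $P'$ contracts TV by the factor $1-\beta_0$, then
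$$\mathrm{TV}(\nu_t,\nu')\le\beta_0^{-1}\sup_x\mathrm{TV}(P_t(x),P'(x))\longrightarrow0\qquad(t\to0).$$
Hence $\nu'(\phi)=0$. The series $\psi=\sum_{k\ge0}P'^k\phi$ therefore converges uniformly, and $\psi-P'\psi=\phi$.

Let $u(a)=\mathbb E\,\psi(\Pi(a+sW))$. As a Gaussian convolution of a bounded function, $u$ is real analytic with bounded first and second derivatives. Since $\nu_tP_t=\nu_t$,
$$0=\nu_t(P_t\psi-P'\psi)=\int\Big[u\big(h'(x)-t\eta\nabla g(x)\big)-u\big(h'(x)\big)\Big]\,\nu_t(dx).$$
Divide by $t$ and let $t\to0$ to obtain
$$\int\big\langle\nabla g(x),\nabla u(h'(x))\big\rangle\,\nu'(dx)=0.$$

Polynomials are dense in $C^1(\mathcal C_R)$, so this identity also holds for $g=u\circ h'$. For that choice, $\nabla g=(I-\eta\nabla^2f_{\mathcal D'})\,(\nabla u\circ h')$. It follows that
$$(1-\eta L)\int\|\nabla u(h'(x))\|^2\,\nu'(dx)\le0.$$
Since $\nu'$ has full support, $\nabla u$ vanishes on $h'(\mathcal C_R)$. This set has nonempty interior by the inverse function theorem, so analyticity makes $u$ constant.

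By uniqueness of the Laplace transform, $\psi\circ\Pi$ equals that constant Lebesgue-almost everywhere. Also, $P'\psi=u\circ h'$ equals it everywhere. Thus $\phi=0$ almost surely under every $G(a)$, and hence under every $\nu_{\mathcal D}$. Letting $E$ range over a countable generating $\pi$-system completes the proof. ∎

## Appendix C. Proof of Theorem 3.2

**Lemma C.1.** *Let $c=1-\eta m$. Let $(a_k,b_k)_{k\ge1}$ be random vectors, independent of $(Z,E)$, with*
$$\|a_k-b_k\|\le\delta c^{k-1},\qquad b_{k+1}\overset d=a_k.$$
*Suppose that the law of $\Pi(a_k+Z)$ converges weakly to $\pi$. Then steps 1, 3 and 4 of Algorithm 1 return a sample from $\pi$. Moreover, $\mathbb P(J>k)\le zc^k$ for $k\ge1$, where $z=\delta\sqrt d/(\eta ms)$.*

*Proof.* The joint density of $(Z,\varrho^2)$ is proportional to $e^{-\varrho^2/(2s^2)}\mathbf 1\{\|Z\|\le\varrho\}$. Hence, given $\varrho$, the vector $Z$ is uniform on the ball of radius $\varrho$. Also $\varrho^2/s^2\sim\chi^2_{d+2}$, so $\mathbb E\varrho^{-2}=1/(ds^2)$. Therefore
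$$\mathbb P(J>k)=1-\mathbb E\,(1-r_k/\varrho)_+^d\le d\,r_k\,\mathbb E\varrho^{-1}\le r_k\sqrt d/s=zc^k.$$

Now condition on $\varrho$. Let $V$ be the volume of the ball of radius $\varrho$, and let $t_k=\varrho-r_k$. Write $\mathbb B(a,t)$ for a closed ball, taken to be empty if $t<0$.

Fix $k\ge2$ and condition also on $(a_k,b_k)$. Put $B_a=\mathbb B(a_k,t_{k-1})$ and $B_b=\mathbb B(b_k,t_{k-1})$. Since $\|a_k-b_k\|\le\delta c^{k-1}=t_k-t_{k-1}$, both balls lie in $\mathbb B(a_k,t_k)$.

On the event $\{J=k\}$, the point $a_k+Z$ has sub-probability density $1/V$ on $\mathbb B(a_k,t_k)\setminus B_a$. Step 3 maps $B_b\setminus B_a$ isometrically onto $B_a\setminus B_b$ and moves nothing else. If $a_k=b_k$, no reflection occurs. After step 3, the density of $y$ on $\{J=k\}$ is therefore
$$\frac1V\Big(\mathbf 1\{\|y-a_k\|\le t_k\}-\mathbf 1\{\|y-b_k\|\le t_{k-1}\}\Big).$$

Average over $(a_k,b_k)$ and use $b_k\overset d=a_{k-1}$. The density becomes $(\Phi_k-\Phi_{k-1})/V$, where $\Phi_k(w)=\mathbb P(\|w-a_k\|\le t_k)$. On $\{J=1\}$ it is $\Phi_1/V$.

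Summing over $k\le K$ gives $\Phi_K/V$, which is the density of $a_K+Z$ on $\{J\le K\}$. Now average over $\varrho$. For every $K$, the output is within TV distance $\mathbb P(J>K)$ of $\Pi(a_K+Z)$. Letting $K\to\infty$ shows that its law is $\pi$. ∎

The sequences (1) satisfy the hypotheses by (2) and contraction, and $\Pi(a_k+Z)\sim\rho_k\to\nu'$. This proves exactness and the tail bound. The first step needs one evaluation of $\nabla f_{\mathcal D'}$, and each later step needs two. Finally,
$$\mathbb EJ\le1+\int_0^\infty\min\{1,ze^{-\eta mt}\}\,dt=1+\frac{\min\{z,1\}+\log_+z}{\eta m}.\qquad∎$$

## Appendix D. Proof of Theorem 3.3

Let $\Psi=h'\circ\Pi$. This map is $c$-Lipschitz and takes values in $\mathcal C_{2R}$, because $\eta M\le R$. For $k\ge1$, put $G_k(a)=G(a)P'^{k-1}$, and write $G_k\phi(a)$ for the integral of $\phi$ against this law.

For $a,b\in\mathcal C_{2R}$, a *comparison of order $k$* for $(a,b)$ is a random pair $(Y,\omega)$ such that
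$$Y\sim G_k(b),\qquad\mathbb E[\omega\,\phi(Y)]=G_k\phi(a)-G_k\phi(b)\quad\text{for all bounded measurable }\phi.$$
Its *size* is an almost sure bound on $|\omega|$. Taking $\phi=1$ shows that $\mathbb E\omega=0$. Applying one step of $P'$ to $Y$ raises the order by one and preserves the size.

### D.1 Bounded comparisons over short times

Set $C=576$ and $\ell_0=\lceil4CR^2/s^2\rceil$. Let $\ell=\ell_0$ for convex losses, and $\ell=\min\{\ell_0,\lfloor1/(\eta L)\rfloor\}$ otherwise.

**Lemma D.1.** *For $1\le k\le\ell$ and $a,b\in\mathcal C_{2R}$, one can sample, at cost at most $4(k-1)$, a comparison of order $k$ and size*
$$\exp\Big(\frac{CR\|a-b\|}{ks^2}\Big)-1.$$

*Proof.* We use induction on $k$. If $a=b$, take $\omega=0$.

**Base case.** The law $G(a)$ has a density $g_a$ with respect to Lebesgue measure on the open ball plus surface measure on the sphere. Up to factors independent of $a$,
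$$g_a(y)=e^{-\|y-a\|^2/(2s^2)}\quad(\|y\|<R),\qquad g_a(Rv)=\int_R^\infty r^{d-1}e^{-\|rv-a\|^2/(2s^2)}\,dr\quad(\|v\|=1).$$
In the interior, $\|\nabla_a\log g_a\|\le3R/s^2$. On the sphere, $\nabla_a\log g_a=(\mathbb E[r]\,v-a)/s^2$, where $r$ follows the normalized integrand. Integration by parts gives
$$\mathbb E\big[(r-R)(r-\langle v,a\rangle)\big]=s^2\Big(1+(d-1)\,\mathbb E\frac{r-R}{r}\Big)\le ds^2\le R^2.$$
Since $\langle v,a\rangle\le2R$, Jensen's inequality gives $(\mathbb Er-R)(\mathbb Er-2R)\le R^2$, and so $\mathbb Er\le3R$. Thus $\|\nabla_a\log g_a\|\le5R/s^2$ in both cases. Take $Y\sim G(b)$ and $\omega=g_a(Y)/g_b(Y)-1$.

**A change of measure.** For $k\ge2$, put
$$j=\lfloor k/2\rfloor,\qquad u=\frac R{s\sqrt k},\qquad\mu=\frac{3\|a-b\|}{s\sqrt k}\le12u,\qquad t=96u.$$
Since $R\ge s$, we have $k\le2305R^2/s^2$. Hence $u\ge1/49$ and $t\ge\mu+1$.

A *run* starts from $\tilde a_1=a$ and $b_1=b$. For $i=1,\dots,j$, it sets
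$$v_i=\frac{\tilde a_i-b_i}{s(j+1-i)},\qquad b_{i+1}=\Psi(b_i+sW_i),\qquad\tilde a_{i+1}=\Psi\big(\tilde a_i+s(W_i-v_i)\big).$$
The two arguments of $\Psi$ differ by $s(j-i)v_i$. Therefore $\tilde a_{j+1}=b_{j+1}$, and $\|v_{i+1}\|\le c\|v_i\|$ for $i<j$. Our choice of $\ell$ gives $c^{i-1}\le e^{1/2}$ for $i\le j$. Since $j\ge k/3$,
$$\sum_{i\le j}\|v_i\|^2\le\frac{e\|a-b\|^2}{s^2j}\le\mu^2.$$
Choose $v_{j+1}$ along a fixed axis so that $\sum_{i\le j+1}\|v_i\|^2=\mu^2$. Draw one more noise vector $W_{j+1}$ and put $Z=\mu^{-1}\sum_{i\le j+1}\langle v_i,W_i\rangle$.

For real $\theta$, let $\mathbb P_\theta$ be the law of the run in which $W_i\sim\mathcal N(\theta v_i/\mu,I_d)$ given the past. It can be simulated at cost $2j$, and
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=e^{\theta Z-\theta^2/2}.$$
Under $\mathbb P_\mu$, the vectors $W_i-v_i$ are independent standard Gaussians. With $\Lambda(z)=e^{\mu z-\mu^2/2}$ and $F=G_{k-j}\phi$, it follows that
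$$G_k\phi(a)-G_k\phi(b)=\mathbb E_0\big[(\Lambda(Z)-1)F(b_{j+1})\big].\tag{3}$$

**Clipping and recursion.** Let $\bar z$ denote $z$ clipped to $[-t,t]$. Draw one run under $\mathbb P_0$, giving $(Z,b_{j+1})$. Independently, draw one under $\frac12(\mathbb P_t+\mathbb P_{-t})$, and call the corresponding pair $(Z^*,b^*)$. By induction, draw a comparison $(Y,\omega')$ of order $k-j$ for $(b^*,b_{j+1})$. Return $Y$ together with
$$\omega=\Lambda(\bar Z)-1+\xi\,(1+\omega'),\qquad\xi=\big(\Lambda(Z^*)-\Lambda(\bar Z^*)\big)\frac{e^{t^2/2}}{\cosh(tZ^*)}.$$

Given the two runs, $\phi(Y)$ has mean $F(b_{j+1})$ and $(1+\omega')\phi(Y)$ has mean $F(b^*)$. In particular, $Y\sim G_k(b)$. The second run has density $e^{-t^2/2}\cosh(tZ)$ with respect to $\mathbb P_0$, so
$$\mathbb E[\xi F(b^*)]=\mathbb E_0\big[(\Lambda(Z)-\Lambda(\bar Z))F(b_{j+1})\big].$$
By (3), the pair $(Y,\omega)$ is a comparison. Its cost is at most $4j+4(k-j-1)=4(k-1)$.

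**Size.** Since $\|b^*-b_{j+1}\|\le4R$ and $k-j\ge k/2$, we have $|1+\omega'|\le e^{8Cu^2}=e^{t^2/2}$. The weight $\xi$ vanishes unless $|Z^*|=t+w$ with $w>0$. In that case, using $t-\mu\ge1$,
$$|\xi|\le\mu w\,e^{\mu(t+w)}\cdot2e^{-t^2/2-tw}\le2we^{-w}\,\mu e^{\mu t-t^2/2}\le\mu e^{\mu t-t^2/2}.$$
Consequently,
$$|\omega|\le e^{\mu t+\mu^2/2}-1+\mu e^{\mu t}\le e^{\mu(t+1+\mu/2)}-1\le e^{2\mu t}-1.$$
Finally, $2\mu t=CR\|a-b\|/(ks^2)$, which closes the induction. ∎

### D.2 Comparisons over all times

**Lemma D.2.** *There are $A$ and $\tau\ge1$ as in Theorem 3.3 with the following property. Let $a,b\in\mathcal C_{2R}$ satisfy $\|a-b\|\le\delta$. For every $k\ge1$, one can sample, at expected cost at most $17k$, a comparison of order $k$ and size $e^{\lambda_k}-1$, where*
$$\lambda_k=\frac{A\varepsilon_\star}{k}\,e^{-k/\tau}.$$

*Proof.* **Cases 1 and 2.** Put
$$B=\max\Big\{1,\frac{4CR^2}{\ell s^2}\Big\},\qquad\beta=e^{-B},\qquad\tau=2\ell e^B,\qquad A=4Ce^{3B}.$$
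For convex losses $B=1$, and in general $B\le1+4CLR^2/\sigma^2$. These choices have the stated orders.

For $k<2\ell$, apply Lemma D.1 at order $\min\{k,\ell\}$ and append steps of $P'$. The size is at most $e^{2C\varepsilon_\star/k}-1$. This suffices because $k\le\tau$ and $A\ge2eC$.

For larger $k$, let $H=P'^\ell$. Given $x,x^*\in\mathcal C_R$, apply Lemma D.1 to $(h'(x^*),h'(x))$. At cost at most $4\ell$, this gives a pair $(Y,\omega')$ with
$$Y\sim H(x),\qquad|1+\omega'|\le e^B,\qquad\mathbb E[(1+\omega')\phi(Y)]=H\phi(x^*).\tag{4}$$
Take $x^*=0$ and accept $Y$ with probability $\frac12(1-\beta(1+\omega'))\in[0,1]$. A trial succeeds with probability $(1-\beta)/2>1/4$. Repeating until success samples the Markov kernel
$$\tilde H(x)=\frac{H(x)-\beta H(0)}{1-\beta}$$
at expected cost at most $16\ell$. Every signed measure $\zeta$ of total mass zero satisfies $\zeta H^i=(1-\beta)^i\zeta\tilde H^i$.

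Write $k=(i+2)\ell+r$ with $i\ge0$ and $0\le r<\ell$. Draw a comparison $(Y_0,\omega_0)$ of order $\ell$ for $(a,b)$. Then draw $X\sim H^i(Y_0)$ and $X^*\sim\tilde H^i(Y_0)$. Apply (4) with $x=X$ and $x^*=X^*$, and set
$$\omega=(1-\beta)^i\,\omega_0\,(1+\omega').$$
Then $Y\sim G_\ell(b)H^{i+1}$. With $\zeta=G_\ell(a)-G_\ell(b)$, we also have
$$\mathbb E[\omega\phi(Y)]=(1-\beta)^i\zeta\tilde H^iH\phi=\zeta H^{i+1}\phi.$$
Appending $r$ steps gives a comparison of order $k$. Its expected cost is at most $8\ell+17i\ell+r\le17k$.

Since $\delta\le2R$, we have $C\varepsilon_\star/\ell\le B$, and so $|\omega_0|\le e^BC\varepsilon_\star/\ell$. Also $i>k/\ell-3$ and $e^{3\beta}<4$, so $(1-\beta)^i\le4e^{-2k/\tau}$. Using $(k/\ell)e^{-k/\tau}\le e^B$, we conclude that
$$|\omega|\le\frac{4Ce^{2B}\varepsilon_\star}{\ell}\,e^{-2k/\tau}\le\lambda_k\le e^{\lambda_k}-1.$$

**Case 3.** Take $A=4Ce^3$ and $\tau=6/(\eta m)$. If $1/(\eta m)\ge\ell_0$, the convex construction suffices, because its time parameter $2e\ell_0$ is at most $\tau$.

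Otherwise, let $k'=\min\{\lceil k/2\rceil,\lceil1/(\eta m)\rceil\}\le\ell_0$. Apply the update $a\mapsto\Psi(a+sW)$ to both points $k-k'$ times with shared noise. Then apply Lemma D.1 at order $k'$. This gives a comparison of order $k$ at cost at most $4k$. The exponent in its size is at most
$$\frac{C\varepsilon_\star(1-\eta m)^{k-k'}}{k'}\le C\varepsilon_\star\,e^{1/2-\eta mk/2}\,\frac{2+\eta mk}{k}\le\frac{7C\varepsilon_\star}{k}\,e^{-\eta mk/4}\le\lambda_k.\qquad∎$$

### D.3 The algorithm

Put $q_k=2\lambda_k$. Call an integer $K\ge0$ *admissible* if $\sum_{k>K}q_k\le1$, and let $K$ be the least admissible integer. Define a random index $J\ge K$ by $\mathbb P(J=k)=q_k$ for $k>K$, with the remaining mass at $K$. Let $F_k=\mathbb P(J\le k)$.

**Algorithm 2 (Fine-tune and overcorrect).**

1. Draw $J$.
2. If $J=K$, run $K$ steps of PNGD on $\mathcal D'$ from $x$ and return the result.
3. If $J=k>K$, compute $a=h'(x)$ and $b=h(x)$ once. Draw independent comparisons $(Y,\omega)$ of order $k$ for $(a,b)$ by Lemma D.2. Accept each with probability $\frac12(1+F_k\omega/q_k)$, and return the first accepted $Y$.

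**Exactness.** For $k>K$ we have $\lambda_k\le1/2$, so $|\omega|\le e^{\lambda_k}-1\le q_k$. The acceptance probability therefore lies in $[0,1]$. Its mean is exactly $1/2$ for every $x$, because $\mathbb E\omega=0$. Given $x$ and $J=k$, the output thus has law
$$G_k(b)+\frac{F_k}{q_k}\big(G_k(a)-G_k(b)\big).$$
Average over $x\sim\nu$. The law $G_k(a)$ averages to $\rho_k$, and $G_k(b)$ averages to $\nu PP'^{k-1}=\rho_{k-1}$. The event $\{J=k\}$ therefore contributes
$$q_k\rho_{k-1}+F_k(\rho_k-\rho_{k-1})=F_k\rho_k-F_{k-1}\rho_{k-1}$$
to the output law. The event $\{J=K\}$ contributes $F_K\rho_K$. The sum telescopes to $\lim_kF_k\rho_k=\nu'$.

**Cost.** Step 3 takes two trials on average. By Wald's identity, the expected cost of the algorithm is at most $35\,\mathbb EJ$.

We have $\mathbb EJ=T(K)$, where $T(K)=K+\sum_{k>K}(k-K)q_k$. Since $T(K+1)-T(K)=1-\sum_{k>K}q_k$, the function $T$ is nondecreasing on the admissible integers. Let $w=\log(1+6A\varepsilon_\star)$ and $K^*=\lfloor\tau w\rfloor$. Then
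$$\sum_{k>K^*}kq_k\le2A\varepsilon_\star\tau e^{-K^*/\tau}\le2A\varepsilon_\star\tau e^{1-w}=\frac e3\,\tau(1-e^{-w})\le\tau w.$$
Dividing by $K^*+1>\tau w$ shows that $K^*$ is admissible. Hence $\mathbb EJ\le T(K^*)\le2\tau w$, and the expected cost is at most $70\tau w$.

**Reading the data.** No query is made when $J=0$. If $\sum_{k\ge1}q_k\le1$, then $K=0$ and $\mathbb P(J\ge1)$ equals this sum. In all cases, therefore,
$$\mathbb P(J\ge1)\le\sum_{k\ge1}q_k=2A\varepsilon_\star\log\frac1{1-e^{-1/\tau}}\le2A\varepsilon_\star\log(1+\tau).\qquad∎$$

## Appendix E. Proof of Theorem 3.4

We construct two datasets whose stationary laws become easier to tell apart after the same request. Processing the model without reading the data cannot have this effect.

**Instances.** A data point $(\lambda,y)$, with $\lambda\in[m,3m]$ and $|y|\le M/2$, has loss $\frac\lambda2x^2-yx$. These losses satisfy the assumptions. The request replaces $(m,0)$ by $(m,M/2)$.

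For any $\lambda\in[m,2m]$ and $\mu\in[0,R/4]$, we can arrange $f_{\mathcal D}(x)=\frac\lambda2x^2-\lambda\mu x$ by taking all retained points equal to $\big(\frac{n\lambda-m}{n-1},\frac{n\lambda\mu}{n-1}\big)$. The request moves the minimizer from $\mu$ to $\mu+M/(2n\lambda)\le R/2$.

Without projection, the stationary law would be
$$\gamma=\mathcal N(\mu,v_\lambda),\qquad v_\lambda=\frac{\sigma^2}{\lambda(1-\eta\lambda/2)}.$$
The variance decreases in $\lambda$ on $[m,2m]$. Since $\eta m\le1/3$, we have $v_m\in[1,\frac65]\frac{\sigma^2}m$ and $v_{2m}\in[\frac12,\frac34]\frac{\sigma^2}m$.

Instance 1 has $(\lambda,\mu)=(m,R/4)$, and instance 2 has $(\lambda,\mu)=(2m,0)$. The normalized geometric mean of $\gamma_1$ and $\gamma_2$ is Gaussian, with mean in $[0,R/4]$ and variance in $[v_{2m},v_m]$. It is therefore the law $\gamma_0$ of a third instance, which we call instance 0. Primes denote laws after the request.

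**The effect of projection.** Let $\Gamma=mR^2/\sigma^2$. Consider any of these instances, before or after the request, and extend its kernel $P$ to $\mathbb R$. Then $\gamma P=\Pi_\#\gamma$. The mean of $\gamma$ lies in $[0,R/2]$ and $R^2/(8v_\lambda)\ge\Gamma/10$. Gaussian tail bounds give
$$\mathrm{TV}(\gamma P,\gamma)\le e^{-\Gamma/10},\qquad W_1(\gamma P,\gamma)\le\sqrt{v_\lambda}\,e^{-\Gamma/10},$$
where $W_1$ is the Wasserstein distance.

The kernel $P$ contracts $W_1$ by $1-\eta m$, so $W_1(\nu,\gamma)\le\sqrt{v_\lambda}\,e^{-\Gamma/10}/(\eta m)$. Gaussian smoothing gives $\mathrm{TV}(\nu P,\gamma P)\le W_1(\nu,\gamma)/s$. Since $\sqrt{v_\lambda}/s\le(\eta m)^{-1/2}$,
$$\mathrm{TV}(\nu,\gamma)\le\chi:=2(\eta m)^{-3/2}e^{-\Gamma/10}.\tag{5}$$

**Affinities.** Write $\mathrm{BC}(\pi_1,\pi_2)=\int\sqrt{d\pi_1\,d\pi_2}$. For two Gaussians with variances $v_m$ and $v_{2m}$ whose means differ by $u$,
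$$\mathrm{BC}=\Big(\frac{2\sqrt{v_mv_{2m}}}{v_m+v_{2m}}\Big)^{1/2}\exp\Big(-\frac{u^2}{4(v_m+v_{2m})}\Big).$$
The request increases $u$ from $R/4$ to $R/4+M/(4nm)$. Hence $\kappa=\mathrm{BC}(\gamma_1,\gamma_2)$ and $\kappa'=\mathrm{BC}(\gamma_1',\gamma_2')$ satisfy
$$\kappa\ge2^{-1/4}e^{-\Gamma/96},\qquad\kappa'/\kappa\le e^{-\varepsilon_\star/64}.\tag{6}$$

**Data processing.** Let $N(x,E)$ be the probability that, on input $x$, the algorithm makes no query and returns a point of $E$. This sub-probability kernel is the same for all three instances. Exactness gives $\nu_jN\le\nu_j'$. By Cauchy–Schwarz, for every Borel set $E$,
$$\int N(x,E)\sqrt{d\nu_1\,d\nu_2}\le\sqrt{\nu_1N(E)\;\nu_2N(E)}\le\sqrt{\nu_1'(E)\,\nu_2'(E)}.$$
Sum over a finite partition and take the infimum over partitions, which on the right gives the affinity. With $q(x)=N(x,\mathbb R)$, extended by zero outside $\mathcal C_R$, we obtain
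$$\int q\,\sqrt{d\nu_1\,d\nu_2}\le\mathrm{BC}(\nu_1',\nu_2').$$

By Cauchy–Schwarz, (5) and the inequality $\int(\sqrt{d\nu}-\sqrt{d\gamma})^2\le2\,\mathrm{TV}(\nu,\gamma)$,
$$\int\Big|\sqrt{d\nu_1\,d\nu_2}-\sqrt{d\gamma_1\,d\gamma_2}\Big|\le2\sqrt{2\chi}.$$
The same bound holds for the primed laws. Since $\sqrt{d\gamma_1\,d\gamma_2}=\kappa\,d\gamma_0$, it follows that $\kappa\int q\,d\gamma_0\le\kappa'+4\sqrt{2\chi}$. Using (5) and (6),
$$\int q\,d\nu_0\le\frac{\kappa'}\kappa+\frac{4\sqrt{2\chi}}\kappa+\chi\le e^{-\varepsilon_\star/64}+12(\eta m)^{-3/2}e^{-\Gamma/26}.$$
The left side is the probability that the algorithm makes no query on instance 0. ∎
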